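\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Multi-Agent Gap in Monotone Submodular Maximization\\ Is Polynomial in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-agent submodular maximization one picks a set from a family $\F$ over $n$ elements and divides it among $k$ agents, so as to maximize the sum of their monotone submodular values. Santiago and Shepherd proved that an algorithm for one agent extends to $k$ agents at a constant loss, provided that it works by rounding the multilinear relaxation. We show that without this proviso the worst-case loss, called the \emph{multi-agent gap}, is $n^{\Theta(1)}$.

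We construct downwards closed families on which one agent has a polytime $(1-1/e-\epsilon)$-approximation, while a $k^{-(1-\epsilon)}$-approximation for $k$ agents needs more than $2^{n^{1/3}}$ value queries. Here $k\ge n^{c}$ for a constant $c=c(\epsilon)>0$. For each fixed $k$ the worst-case gap is exactly $k$, so giving everything to one agent is an optimal reduction. When the family is given succinctly as part of the input, the same factors are NP-hard for explicit weighted coverage functions. On the positive side, we give a randomized black-box reduction that loses $O(n^{1/4}\log^2 n\log(nk))$ on every family. The exponents in our two bounds do not match.

\medskip\noindent
\textbf{Keywords:} submodular maximization, multi-agent gap, value oracle, black-box reduction
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V$ be a set of $n\ge2$ elements. We call a set function $f$ a \emph{polymatroid function} if it is monotone and submodular and $f(\emptyset)=0$. We write $f(S\mid T)=f(S\cup T)-f(T)$. All objectives in this paper are polymatroid functions. Unless stated otherwise they are accessed by value queries, whose answers are rationals of polynomial length.

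A family $\F\subseteq 2^V$ gives rise to a single-agent (SA) and a multi-agent (MA) problem:
\begin{align}
\mbox{SO($\F$)}\qquad & \max\ f(S):\ S\in\F, \\
\mbox{MASO($\F$)}\qquad & \max\ \sum_{i=1}^k f_i(S_i):\ S_1\uplus\cdots\uplus S_k\in\F .
\end{align}
The second is submodular welfare maximization with a constraint on the set of goods handed out. Santiago and Shepherd \cite{SS} set out to explain how far the approximability of the first problem determines that of the second. They named the loss between the two the \emph{multi-agent (MA) gap}.

Their results for maximization all give a constant gap. If the multilinear relaxation of SO($\F$) can be solved and rounded with rounding factor $\alpha$, then MASO($\F$) has a $(1-1/e)\alpha$-approximation. For classes such as matroids and $p$-systems nothing is lost at all. These results assume something about either the algorithm or the family. Santiago and Shepherd close by asking whether their reductions for minimization can be freed from the relaxation. We settle the corresponding question for maximization: does an arbitrary SA algorithm yield a comparable MA algorithm?

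One reduction is always available. Run the SA algorithm on each $f_i$, and give the best of the $k$ solutions to its agent. This turns a factor $\alpha$ into $\alpha/k$. We show that it is essentially the best possible reduction, even when $k$ is a small power of $n$.

\subsection{Our contributions}

A randomized algorithm is an $\alpha$-approximation if on every instance it obtains value at least $\alpha\cdot\OPT$ with probability at least $1/2$. Our query lower bounds allow the algorithm full knowledge of $\F$ and unlimited computation. The main result is the following.

\begin{theorem}
\label{thm:poly}
For every $\epsilon\in(0,1/2)$ there is a constant $C$ such that, for all sufficiently large $k$, there is a downwards closed family $\F$ on $n$ elements, $k\le n\le k^{C}$, with the following properties.
\begin{enumerate}
\item[(a)] SO($\F$) has a deterministic polytime $(1-1/e-\epsilon)$-approximation.
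\item[(b)] Every randomized $k^{-(1-\epsilon)}$-approximation for MASO($\F$) with $k$ agents makes more than $2^{n^{1/3}}$ value queries.
\end{enumerate}
In particular, the MA gap is at least $n^{c}$ for an absolute constant $c>0$ and infinitely many $n$.
\end{theorem}

Thus a constraint can be essentially as easy as a cardinality bound for one agent, and polynomially hard for many. For a fixed number of agents we determine the gap exactly.

\begin{theorem}
\label{thm:k}
For every $k\ge2$ and $\epsilon>0$ there are a constant $\alpha>0$ and downwards closed families $\F$, on arbitrarily many elements, such that SO($\F$) has a deterministic polytime $\alpha$-approximation, while every randomized $(1+\epsilon)\alpha/k$-approximation for MASO($\F$) with $k$ agents makes more than $2^{n^{1/3}}$ value queries.
\end{theorem}

The separation does not depend on the objectives being hidden behind an oracle.

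\begin{theorem}
\label{thm:np}
Each of Theorems \ref{thm:poly} and \ref{thm:k} has a version for a class of families that are described succinctly as part of the input. In it the SA guarantee is unchanged, and the stated MA factor is NP-hard to achieve even for explicitly given weighted coverage functions.
\end{theorem}

Finally, we show that the factor $k$ does not persist for all $k$.

\begin{theorem}
\label{thm:upper}
Let $\F$ be any family. Given an $\alpha$-approximation for SO($\F$) as a black box, there is a randomized algorithm, polynomial in $n$ and $k$, that approximates MASO($\F$) within $\alpha/O(n^{1/4}\log^2 n\log(nk))$.
\end{theorem}

All four results concern the \emph{welfare function}
\[
W(S)=\max\Big\{\sum_{i=1}^k f_i(S_i):\ S_1\uplus\cdots\uplus S_k=S\Big\},
\]
since MASO($\F$) asks to maximize $W$ over $\F$. It is monotone and subadditive, but need not be submodular. In Section \ref{sec:gadget} we show that it can be a factor $k-\epsilon$ away from every submodular function. We also give an upper bound on $W$ that is multiplicative under products, and this turns one example of constant size into examples with a polynomial gap.

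This alone rules out only reductions that replace $W$ by one submodular surrogate. In Section \ref{sec:lifting} we turn it into a lower bound for all algorithms. The feasible family there has a greedy part and a part built from a code. For one agent, every codeword that greedy fails to compete with can be found by list decoding. For $k$ agents a valuable codeword can stay hidden. Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}.

\subsection{Related work}

{\bf Multi-agent problems.} The model was introduced for minimization by Goel et al.\ \cite{GKTW}, who found a logarithmic gap for vertex covers. For maximization the case $\F=\{V\}$ is submodular welfare \cite{LLN}. Its optimal factor is $1-1/e$ \cite{Von,MSV}, which gives a gap of $e/(e-1)$. We are not aware of a larger published lower bound on the gap for monotone maximization.

{\bf Welfare functions.} Lehmann, Lehmann and Nisan \cite{LLN} observed that $W$ is a maximum of additive functions (XOS) and need not be submodular. General XOS functions can be a factor $\Omega(\sqrt n)$ from submodular, and this is tight up to logarithms \cite{BDFKNR,GHIM}. That lower bound does not address welfare functions. If all agents have gross substitutes valuations, for instance matroid rank functions, then $W$ is submodular \cite{LLN,Mur}. Dobzinski et al.\ \cite{DFFP} proved that submodular functions can be a factor $\Omega(\log n/\log\log n)$ from gross substitutes. The agents of Section \ref{sec:gadget} are, up to scaling, sums of rank functions of partition matroids.

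{\bf Tools.} The copying step in Lemma \ref{lem:slope} follows the conditional independence arguments used for exchangeable arrays \cite{Ald}. Lemma \ref{lem:hide} is a polymatroid variant of the matroids of Balcan and Harvey \cite{BH}. Our code is the standard concatenation of Reed--Solomon and Hadamard codes (see \cite{STV}), analysed with the leftover hash lemma \cite{ILL}. Dobzinski and Vondr\'ak \cite{DV} used list decoding to convert query lower bounds into computational ones. Here it is the SA algorithm that decodes. The sampling argument in Lemma \ref{lem:surrogate} adapts that of Karger, Klein and Tarjan \cite{KKT}.

\section{Welfare functions that are far from submodular}
\label{sec:gadget}

In this section each agent $i$ has a weighted coverage function on a set $U$. That is, it has a list $\A_i$ of subsets of $U$, called \emph{atoms}, with weights $w_B\ge0$, and
\[
f_i(S)=\sum_{B\in\A_i:\ B\cap S\neq\emptyset}w_B .
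\]

\subsection{Gadgets and their products}

\begin{definition}
A \emph{gadget of strength $\Gamma$} consists of $k$ weighted coverage functions on a finite set $U$, a collection $\L$ of nonempty subsets of $U$ with positive costs $c(L)$, and a list $M_1,\dots,M_m$ of subsets of $U$, where $m$ is a power of two. We require:
\begin{enumerate}
\item[(G1)] $W(L)\le c(L)$ for all $L\in\L$;
\item[(G2)] every polymatroid function $g$ with $g(L)\le c(L)$ for all $L\in\L$ satisfies $\frac1m\sum_a g(M_a)\le1$;
\item[(G3)] $\frac1m\sum_a W(M_a)\ge\Gamma$.
\end{enumerate}
Weights and costs are rational. The gadget has \emph{size} $N\ge2$ if the integer $N$ bounds each of $k$, $|U|$, $|\L|$, $m$, the total number of atoms, their total weight, every cost, and the bit length of every number.
\end{definition}

The \emph{product} of two systems of agents, on $U$ and $U'$, has ground set $U\times U'$ and one agent for each pair $(i,i')$. The atoms of this agent are the sets $B\times B'$ with $B\in\A_i$ and $B'\in\A'_{i'}$, and they have weights $w_Bw_{B'}$. Its value on $S\times S'$ is $f_i(S)f'_{i'}(S')$. Multiplying two allocations shows that the welfare of $M\times M'$ is at least $W(M)W'(M')$.

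It may be much larger, so (G1) is not inherited by products. We therefore use a stronger condition. Fix $\sigma\in(0,1)$, and for nonempty $L$ define
\[
\Phi(L)=k^{\sigma}\,|L|\,\max_{i\in[k]}\ \max_{v\in L}\sum_{B\in\A_i:\ v\in B}w_B\,|B\cap L|^{-\sigma}.
\]

\begin{lemma}
\label{lem:phi}
We have $W(L)\le\Phi(L)$. In a product, the value of $\Phi$ on $L\times L'$ is $\Phi(L)\Phi'(L')$.
\end{lemma}
\begin{proof}
For an integer $x\ge0$ and a real $y>0$, the AM-GM inequality gives
\[
\min\{x,1\}\le x^{1-\sigma}\le y^{-\sigma}\big((1-\sigma)x+\sigma y\big).
\]
Let $L=S_1\uplus\cdots\uplus S_k$. For each atom $B\in\A_i$ that meets $L$, take $x=|B\cap S_i|$ and $y=|B\cap L|/k$. Then
\begin{align*}
f_i(S_i)&\le k^\sigma\sum_B w_B|B\cap L|^{-\sigma}\Big((1-\sigma)|B\cap S_i|+\frac{\sigma}{k}|B\cap L|\Big)\\
&\le\frac{\Phi(L)}{|L|}\Big((1-\sigma)|S_i|+\frac{\sigma}{k}|L|\Big),
\end{align*}
where the second step sums element by element. Adding over $i$ proves the first claim. For the second, each factor in the definition of $\Phi$ is multiplicative, and the maximum is over a product of index sets.
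\end{proof}

\begin{lemma}
\label{lem:power}
Suppose that a gadget with $k$ agents, strength $\Gamma$ and size $N$ has $c(L)\ge\Phi(L)$ for all $L\in\L$. Then for every $j\ge1$ there is a gadget with $k^j$ agents, strength $\Gamma^j$ and size $N^j$.
\end{lemma}
\begin{proof}
It suffices to multiply two such gadgets with the same $\sigma$. Use the sets $L\times L'$ with costs $c(L)c'(L')$, and the list of all $M_a\times M'_{a'}$. Lemma \ref{lem:phi} shows that the new costs again dominate $\Phi$, which gives (G1). We noted (G3) above, and the size bound is immediate.

For (G2), let $g$ be bounded by the new costs. For fixed $L'$, the map $S\mapsto g(S\times L')/c'(L')$ is a polymatroid function bounded by $c$. By (G2) for the first gadget, the polymatroid function $T\mapsto\frac1m\sum_a g(M_a\times T)$ is therefore bounded by $c'$. Now apply (G2) for the second gadget.
\end{proof}

\subsection{A gadget of strength close to $k$}

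Fix $k,\ell\ge2$. Let $I=[k]\times[\ell]$ be a set of coordinates, divided into the groups $I_i=\{i\}\times[\ell]$. We first work with finite subsets of the infinite set $\Omega=\N^I$, where $\N=\{0,1,\dots\}$. Agent $i$ counts distinct values in its own coordinates:
\[
f_i(S)=\frac1\ell\sum_{j\in I_i}\big|\{x_j: x\in S\}\big|.
\]
Its atoms are the sets $\{x:x_j=a\}$ with $j\in I_i$ and $a\in\N$, each of weight $1/\ell$.

A \emph{symmetry} permutes the values in each coordinate separately, and permutes the coordinates so that groups go to groups. A set function is \emph{invariant} if it is unchanged by all symmetries. Both $W$ and $\Phi$ are invariant.

For $J\subseteq I$ let $D_t(J)=\{a\chi^J: 1\le a\le t\}$. Its points differ from each other in all coordinates of $J$ and agree elsewhere. As $t$ grows, the welfare of $D_t(J)$ grows at rate $\max_i|J\cap I_i|/\ell$, which is far from submodular in $J$. The next lemma shows that a submodular function cannot imitate this.

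\begin{lemma}
\label{lem:slope}
Let $g$ be an invariant polymatroid function on the finite subsets of $\Omega$. Then $\psi(J)=\lim_{t\to\infty}g(D_t(J))/t$ exists, and $\psi$ is a polymatroid function on $I$.
\end{lemma}
\begin{proof}
Let $o$ be the origin. By invariance, $g(D_{t+1}(J))-g(D_t(J))=g(o\mid D_t(J))$ for $t\ge1$. This is nonincreasing in $t$, so $\psi(J)$ exists and equals its limit. Also $\psi(\emptyset)=0$.

Say that a finite set $X$ \emph{avoids} $J$ if $x_j\neq0$ for all $x\in X$ and $j\in J$. We claim that
\begin{equation}
\label{eq:inf}
\psi(J)=\inf\{g(o\mid X): X\mbox{ avoids }J\}.
\end{equation}
The sets $D_t(J)$ avoid $J$, so the infimum is at most $\psi(J)$. Conversely, let $X$ avoid $J$ and let $a>0$ exceed all entries of $X$. Swapping the values $0$ and $a$ in each coordinate of $J$ fixes $X$ and sends $o$ to $a\chi^J$. Using $t$ such values of $a$ we get $g(D_t(J))\le g(X)+t\,g(o\mid X)$. This proves (\ref{eq:inf}), which in turn shows that $\psi$ is monotone.

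For submodularity, let $X$ avoid $J$, let $Y$ avoid $J'$, and let $\delta>0$. Choose distinct positive values $a_1,a_2,\dots$ above all entries of $X\cup Y$. Let $X_b$ be the image of $X$ under swapping $0$ and $a_b$ in each coordinate of $J'$. The set $Z_b=X_1\cup\dots\cup X_b$ avoids $J\cup J'$. The swap that sends $X$ to $X_{b+1}$ fixes both $Y$ and $Z_b$, so
\[
g(Y\mid Z_b\cup X)=g(Y\mid Z_{b+1}).
\]
The sequence $g(Y\mid Z_b)$ is nonincreasing and nonnegative. Hence some $Z=Z_b$ has $g(Y\mid Z)\le g(Y\mid Z\cup X)+\delta$, that is,
\[
g(Z\cup X)+g(Z\cup Y)\le g(Z)+g(Z\cup X\cup Y)+\delta .
\]
With $o$ added to all four sets, submodularity and monotonicity give the opposite inequality, without the $\delta$. Subtracting,
\begin{align*}
g(o\mid X)+g(o\mid Y)&\ge g(o\mid Z\cup X)+g(o\mid Z\cup Y)\\
&\ge g(o\mid Z)+g(o\mid Z\cup X\cup Y)-\delta\\
&\ge\psi(J\cup J')+\psi(J\cap J')-\delta .
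\end{align*}
The last step uses (\ref{eq:inf}), as $Z\cup X\cup Y$ avoids $J\cap J'$. Taking the infimum over $X$, $Y$ and $\delta$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:rate}
If in addition $g(L)\le\lceil\Phi(L)\rceil$ for all finite nonempty $L$, then $\psi(I_1)\le k^\sigma(1/k+1/\ell)$.
\end{lemma}
\begin{proof}
Let $K=[k]\times\{1\}$. Then $\Phi(D_t(K))=k^\sigma t\,(1+(\ell-1)t^{-\sigma})/\ell$, and so $\psi(K)\le k^\sigma/\ell$.

The $k$ numbers $\psi(j\mid K-j)$, $j\in K$, are equal by invariance. They sum to at most $\psi(K)$ by submodularity. Let $j=(1,1)$ and $j'\in I_1-j$. Then
\[
\psi(j'\mid K)\le\psi(j'\mid K-j)=\psi(j\mid K-j)\le\psi(K)/k .
\]
Therefore $\psi(I_1)\le\psi(K)+(\ell-1)\psi(K)/k\le k^\sigma(1/\ell+1/k)$.
\end{proof}

\begin{proposition}
\label{prop:base}
For every $k\ge2$ and $\delta>0$ there are $\sigma\in(0,1)$ and a gadget with $k$ agents and strength $(1-\delta)k$ in which $c(L)\ge\Phi(L)$ for all $L\in\L$.
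\end{proposition}
\begin{proof}
Choose $\sigma$ small, $\ell$ large and a rational $\lambda>k^\sigma(1/k+1/\ell)$ so that $1/\lambda\ge(1-\delta/2)k$. Let $U_t=\{0,\dots,t\}^I$, with the symmetries that preserve it. We claim that for some $t$, every invariant polymatroid function $g\le\lceil\Phi\rceil$ on $U_t$ has $g(D_t(I_1))\le\lambda t$.

Suppose instead that there is a counterexample $g_t$ for each $t$. The map $s\mapsto g_t(D_s(I_1))$ is concave and vanishes at $0$, so $g_t(D_s(I_1))>\lambda s$ for $1\le s\le t$. There are countably many finite subsets of $\Omega$, and the values on each are bounded. Hence a subsequence of $(g_t)$ converges pointwise to a polymatroid function $g\le\lceil\Phi\rceil$ on $\Omega$. If a symmetry of $\Omega$ maps one subset of $U_t$ to another, then so does a symmetry of $U_t$. Thus $g$ is invariant. It has $\psi(I_1)\ge\lambda$, contradicting Lemma \ref{lem:rate}.

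Fix such a $t$ and put $U=U_t$. Let $\L$ consist of all nonempty subsets, with $c=\lceil\Phi\rceil$. Let the $M_a$ be the images of $D_t(I_1)$ under the finite group of symmetries of $U$. Each has welfare at least $t$. If $g\le c$, then the average of $g$ over this group is invariant and at most $c$. By the claim, the average of the $g(M_a)$ is at most $\lambda t$. Dividing all weights and costs by $\lambda t$ gives (G1)--(G3) with strength $1/\lambda$.

Finally, take $m$ to be a large power of two, repeat the list as many whole times as fit, and fill the remaining places with empty sets. This keeps (G2) and retains at least a $1-\delta/2$ fraction of the strength.
\end{proof}

\section{A polynomial multi-agent gap}
\label{sec:lifting}

We now convert any gadget into a separation between the two problems.

\begin{theorem}
\label{thm:lift}
Take a gadget with $k$ agents, strength $\Gamma$ and size $N$. Fix rationals $\beta\in(0,1]$ and $\epsilon\in(0,1/2)$, and let $d\ge1$ be an integer. There is a downwards closed family $\F$ on $n$ elements, where $\max\{2N,d\}\le n\le d^2(N/\beta\epsilon)^{O(1)}$, such that:
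\begin{enumerate}
\item[(a)] SO($\F$) has a deterministic polytime $(1-2\epsilon)(1-e^{-\beta})$-approximation;
\item[(b)] every randomized algorithm for MASO($\F$) with $k$ agents and at most $2^d$ queries has an instance on which, with probability at least $1-4^{-d}$, it obtains at most $\frac{\beta}{(1-\epsilon)\Gamma}\OPT$.
\end{enumerate}
\end{theorem}

\subsection{The feasible family}

Let $u=\lceil2N/\beta\rceil$ and $\eta=\epsilon/(2m)$. Let $p$ and $Q$ be the least powers of two with
\[
p\ge2u^2\qquad\mbox{and}\qquad Q\ge4dpm/\eta^4 .
\]
The \emph{columns} are the elements of $E=\GF_Q^2$, and $r=Q^2$ is their number. The \emph{cells} are the elements of $X=E\times[p]$. The ground set $V=X\times U$ has one copy of the gadget in each cell. Its size $n=rp|U|$ is in the stated range.

Identify $[p]$ and $[m]$ with vector spaces over $\GF_2$, and fix an $\GF_2$-linear surjection $\pi:\GF_Q\to[p]\times[m]$. A polynomial $P$ over $\GF_Q$ of degree at most $d$ assigns to the column $e=(x,z)$ the symbol
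\[
(\iota_P(e),\tau_P(e))=\pi\big(zP(x)\big).
\]
So in each column it selects a cell and one of the sets $M_a$. Define
\[
A_P=\{(e,\iota_P(e)):e\in E\},\qquad R_P=\bigcup_{e\in E}\{(e,\iota_P(e))\}\times M_{\tau_P(e)} .
\]

A \emph{block} is a set $\{\xi\}\times L$ with $\xi\in X$ and $L\in\L$, and its cost is $c(L)$. For a set $\P$ of nonzero polynomials of degree at most $d$, let $\F(\P)$ consist of all subsets of
\begin{itemize}
\item unions of blocks of total cost at most $\beta r$ (several blocks may share a cell), and
\item the sets $R_P$ with $P\in\P$.
\end{itemize}
The family of Theorem \ref{thm:lift} is $\F(\P_0)$, where $\P_0$ contains all nonzero polynomials of degree at most $d$.

We use the following result of Guruswami and Sudan \cite{GS}. Given $s$ distinct points of $\GF_Q^2$ and an integer $t>\sqrt{ds}$, one can list all polynomials of degree at most $d$ whose graph contains at least $t$ of the points, deterministically and in time polynomial in $s$ and $Q$.

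\begin{lemma}
\label{lem:code}
The code has the following properties.
\begin{enumerate}
\item[(i)] $|A_P\cap A_{P'}|\le2r/p$ whenever $P\neq P'$.
\item[(ii)] $\sum_{e}W(M_{\tau_P(e)})\ge(1-\epsilon)r\Gamma$ whenever $P\neq0$.
\item[(iii)] Given $\omega:E\times[p]\times[m]\to[0,1]$ with average $\bar\omega$, one can list in polytime all $P$ with $\frac1r\sum_e\omega(e,\iota_P(e),\tau_P(e))\ge\bar\omega+2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $y\neq0$ and $z$ is uniform in $\GF_Q$, then $\pi(zy)$ is uniform. Since $P-P'$ has at most $d$ roots, $\iota_P$ and $\iota_{P'}$ agree on at most a fraction $d/Q+1/p\le2/p$ of the columns. Likewise, for $P\ne0$ each $a\in[m]$ equals $\tau_P(e)$ for at least $(1-d/Q)r/m$ columns. With (G3) and $d/Q\le\epsilon$ this gives (ii).

For (iii), fix $x$. Let $\bar\omega_x$ be the average of $\omega$ over all columns $(x,z)$ and all symbols, and let
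\[
Y_x=\{y\in\GF_Q:\ \E_z\,\omega((x,z),\pi(zy))\ge\bar\omega_x+\eta\}.
\]
Suppose that $Y_x\ne\emptyset$. Let $\mu_z$ be the distribution of $\pi(zy)$ for uniform $y\in Y_x$, and let $\mu$ be the uniform distribution on symbols. Distinct values of $y$ collide with probability $1/(pm)$ over $z$, so $\E_z\|\mu_z-\mu\|_2^2\le1/|Y_x|$. By Cauchy--Schwarz,
\[
\eta\le\E_z\|\mu_z-\mu\|_1\le\sqrt{pm/|Y_x|}.
\]
Hence the number $s$ of pairs $(x,y)$ with $y\in Y_x$ is at most $Qpm/\eta^2$. Each polynomial we seek has $P(x)\in Y_x$ for at least $\eta Q$ values of $x$. As $\eta Q\ge2\sqrt{ds}$, the algorithm of \cite{GS} finds them all.
\end{proof}

\subsection{The single-agent algorithm}

\begin{lemma}
\label{lem:SA}
If membership in $\P$ can be tested in polytime, then SO($\F(\P)$) has a deterministic polytime $(1-2\epsilon)(1-e^{-\beta})$-approximation.
\end{lemma}
\begin{proof}
Let $g$ be the objective. We run the usual cost-benefit greedy algorithm \cite{Wol} on blocks, and decode at every step. Start with $T=\emptyset$. In each step compute
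\[
\theta=\max_{\xi\in X,\ L\in\L}\ g(\{\xi\}\times L\mid T)/c(L).
\]
For each cell $\xi$, the map $S\mapsto g(\{\xi\}\times S\mid T)$ is a polymatroid function bounded by $\theta c$. Scaling it and applying (G2) gives
\begin{equation}
\label{eq:cell}
\frac1m\sum_a g(\{\xi\}\times M_a\mid T)\le\theta .
\end{equation}
If $\theta=0$, no feasible set adds value to $T$, so $T$ is optimal and we stop.

Otherwise put $\omega(\xi,a)=g(\{\xi\}\times M_a\mid T)/(m\theta)$. By (\ref{eq:cell}), $\omega$ takes values in $[0,1]$ and $\bar\omega\le1/m$. Apply Lemma \ref{lem:code}(iii), and record $R_P$ for each listed $P$ that lies in $\P$. Then add to $T$ a block attaining $\theta$, unless this would bring the total cost above $\beta r$, in which case stop. Return the best among $T$ and the recorded sets. No block is added twice, so the running time is polynomial.

By monotonicity, some optimal solution $O$ is a union of blocks of cost at most $\beta r$ or is a set $R_P$. We may assume that $O$ is never recorded. Then at every step
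\[
g(O)\le g(T)+(1+\epsilon)r\theta .
\]
For a union of blocks this follows from the definition of $\theta$. For an unlisted $P$ it follows from $g(R_P\mid T)\le m\theta r(1/m+2\eta)$.

Hence adding a block $\{\xi\}\times L$ multiplies $g(O)-g(T)$ by at most $\exp(-c(L)/((1+\epsilon)r))$. When we stop, the total cost exceeds $\beta r-N\ge(1-\epsilon)\beta r$. So
\[
g(T)\ge\big(1-e^{-(1-2\epsilon)\beta}\big)g(O)\ge(1-2\epsilon)(1-e^{-\beta})\,g(O).\qedhere
\]
\end{proof}

\subsection{The multi-agent lower bound}

We next define a function on cells that is small on each $A_P$, and for which any one of these low values can be removed almost unnoticed. Let $b=2r/u$, $\Delta=2r/p$ and $\rho(j)=bj-\Delta\binom j2$. Since $2u\Delta\le b$, we have
\begin{equation}
\label{eq:rho}
\rho(j)\ge bj/2\ge\Delta j\qquad\mbox{for }0\le j\le2u .
\end{equation}
Write $A(\J)=\bigcup_{P\in\J}A_P$. For $\P\subseteq\P_0$ and $Y\subseteq X$ let
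\[
h_\P(Y)=\min\Big\{r,\ \min_{\J\subseteq\P,\ |\J|\le2u}\big(\rho(|\J|)+|Y\setminus A(\J)|\big)\Big\}.
\]

\begin{lemma}
\label{lem:hide}
Each $h_\P$ is a polymatroid function with $h_\P(Y)\le|Y|$. Moreover:
\begin{enumerate}
\item[(i)] if $P\in\P$, then $h_\P(A_P)\le b$;
\item[(ii)] if $P\notin\P$, then $h_\P(Y)=|Y|$ for all $Y\subseteq A_P$;
\item[(iii)] for each $Y$, at most $u$ polynomials $P$ have $h_{\P_0-P}(Y)\neq h_{\P_0}(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $h=h_\P$. It is monotone and nonnegative. The choices $\J=\emptyset$ and $\J=\{P\}$ give $h(Y)\le|Y|$ and (i). If $h(Y)<r$, then by (\ref{eq:rho}) a minimizer $\J$ has $|\J|<u$. Removing a polynomial outside this minimizer leaves the value unchanged, and a value of $r$ never changes. This gives (iii). For (ii), $A(\J)$ contains at most $\Delta|\J|\le\rho(|\J|)$ cells of $A_P$ by Lemma \ref{lem:code}(i), and $|A_P|=r$.

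It remains to check submodularity for two sets $Y,Y'$. If one of them has value $r$, it follows from monotonicity. Otherwise take minimizers $\J,\J'$, so that $|\J\cup\J'|\le2u$. Checking cell by cell,
\[
|Y\setminus A(\J)|+|Y'\setminus A(\J')|\ \ge\ |(Y\cup Y')\setminus A(\J\cup\J')|+|(Y\cap Y')\setminus(A(\J)\cap A(\J'))| .
\]
Put $\kappa=\Delta\,|\J\setminus\J'|\,|\J'\setminus\J|$. By Lemma \ref{lem:code}(i), at most $\kappa$ cells of $A(\J)\cap A(\J')$ lie outside $A(\J\cap\J')$. On the other hand,
\[
\rho(|\J|)+\rho(|\J'|)=\rho(|\J\cup\J'|)+\rho(|\J\cap\J'|)+\kappa .
\]
Adding the two displays gives $h(Y)+h(Y')\ge h(Y\cup Y')+h(Y\cap Y')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Part (a) is Lemma \ref{lem:SA}. For part (b), write $S^\xi=\{v\in U:(\xi,v)\in S\}$ for $S\subseteq V$. A polymatroid function $h$ on $X$ defines $k$ agents on $V$ by
\begin{equation}
\label{eq:agents}
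\hat f_i(S)=\sum_{B\in\A_i}w_B\,h\big(\{\xi: S^\xi\cap B\neq\emptyset\}\big).
\end{equation}
These are polymatroid functions. Indeed, the map $S\mapsto\{\xi:S^\xi\cap B\ne\emptyset\}$ preserves unions, and sends an intersection into the intersection of the images.

Consider first the \emph{base instance} $h=h_{\P_0}$. As $h(Y)\le|Y|$, every allocation of a set $S$ has value at most $\sum_\xi W(S^\xi)$. For a feasible union of blocks this is at most $\beta r$, by subadditivity and (G1). An allocation of $R_P$ has value at most $Nh(A_P)\le Nb\le\beta r$. Thus no feasible solution has value above $\beta r$.

The \emph{planted instance} for $P$ uses $h=h_{\P_0-P}$ and the same family $\F(\P_0)$. By Lemma \ref{lem:hide}(ii), $\hat f_i(S)=\sum_\xi f_i(S^\xi)$ for all $S\subseteq R_P$. Allocating each cell optimally and using Lemma \ref{lem:code}(ii), we get $\OPT\ge(1-\epsilon)r\Gamma$.

Fix the random bits of the algorithm and run it on the base instance. The answers to its queries and the value of its output depend on at most $(2^d+1)N$ values of $h$. Choose $P\in\P_0$ uniformly. By Lemma \ref{lem:hide}(iii), the probability that planting $P$ changes one of these values is at most
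\[
\frac{(2^d+1)Nu}{Q^{d+1}-1}\le4^{-d},
\]
because $Q\ge16Nu$. If none changes, the algorithm returns the same solution on the planted instance, and its value is at most $\beta r$. Averaging over the random bits gives a single $P$ as required.
\end{proof}

\subsection{The resulting gaps}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We may assume that $\epsilon$ is rational. By Proposition \ref{prop:base} there is a two-agent gadget of strength $2^{1-\epsilon/2}$ with $c\ge\Phi$. Its size depends only on $\epsilon$. Apply Lemma \ref{lem:power} with $j=\lfloor\log_2k\rfloor$. This gives a gadget with at most $k$ agents, strength $\Gamma\ge(k/2)^{1-\epsilon/2}$ and size $N$ with $k/2\le N\le k^{O(1)}$.

Apply Theorem \ref{thm:lift} with $\beta=1$ and accuracy $\epsilon/2$, and add agents of value zero to reach $k$. Let $d$ be a sufficiently large fixed power of $k$, so that $n\le d^3$. The SA factor is at least $1-1/e-\epsilon$. With $2^{n^{1/3}}\le2^d$ queries the MA factor is at most $2/\Gamma$, which is below $k^{-(1-\epsilon)}$ for large $k$.
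\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}]
For a small rational $\delta$, take the gadget of Proposition \ref{prop:base}. Apply Theorem \ref{thm:lift} with $\beta=\delta$, accuracy $\delta$ and any $d$ large enough that $n\le d^3$. The SA factor is $\alpha=(1-2\delta)(1-e^{-\delta})$, and the MA factor is at most $\delta/((1-\delta)^2k)$. The ratio of the latter to $\alpha/k$ tends to $1$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Given a SAT formula, choose the parameters as in either proof above. Take $d$ at least the length of the formula and polynomial in it; in the setting of Theorem \ref{thm:poly} this is done by choosing $k$ accordingly. Pad the formula to $d$ variables. Let $\P$ be the set of monic polynomials of degree $d$ whose other coefficients lie in $\{0,1\}$ and form a satisfying assignment. The formula and the parameters describe $\F(\P)$, and Lemma \ref{lem:SA} applies to it.

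Use the agents (\ref{eq:agents}) with $h(Y)=|Y|$. These are weighted coverage functions of polynomial size. The calculations in the proof of Theorem \ref{thm:lift} give $\OPT\le\beta r$ if $\P=\emptyset$, and $\OPT\ge(1-\epsilon)r\Gamma$ otherwise. So an algorithm with the stated factor decides satisfiability.
\end{proof}

\section{A black-box multi-agent gap of $\tilde O(n^{1/4})$}
\label{sec:upper}

In this section we prove Theorem \ref{thm:upper}. The obvious surrogate for $W$ is $\sum_if_i$. It overestimates on sets such as $D_t(K)$, where every agent has a small marginal value for every element. We replace each $f_i$ by a function $\phi_i$ in which small marginals cannot add up to much. The sets on which they do add up are learned from the answers of the SA algorithm. We assume that this algorithm always succeeds; a randomized one can be repeated.

We use a standard fact (see \cite{Sch}). If $f$ is a polymatroid function, then so is
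\[
\bar f(S)=\min_{Y\subseteq S}\ f(Y)+|S\setminus Y|,
\]
and $\bar f$ can be evaluated in polytime by submodular minimization. Throughout, $\gamma=\max\{16,\lceil n^{1/4}\rceil\}$ and $\Lambda=\log_2(nk)$.

\subsection{Reducing to unit values}
\label{sec:unit}

Assume that $\OPT>0$, and let $(O^*_1,\dots,O^*_k)$ be optimal. Order each $O_i^*$, and let $y_v$ be the marginal value of $v$ in this order. Then $\sum_vy_v=\OPT$, and $f_i(S)\ge y(S)$ for $S\subseteq O_i^*$. Let $\mu$ be the largest value $f_i(v)$ with $v\in O_i^*$. The elements with $y_v\le\mu/(2n)$ contribute at most $\OPT/2$.

Group the other elements by powers of two. This gives a number $\lambda=\mu2^{-j}$ with $j=O(\log n)$, and sets $O_i\subseteq O_i^*$ on which $y_v\ge\lambda$, such that $O=\bigcup_iO_i$ satisfies
\begin{equation}
\label{eq:bucket}
\lambda|O|=\Omega(\OPT/\log n).
\end{equation}
There are $O(nk\log n)$ candidates for $\lambda$. We try them all and keep the best solution.

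Replace $f_i$ by $\overline{f_i/\lambda}$, which is at most $f_i/\lambda$. From now on $f_i(S)\le|S|$. Call $S$ \emph{independent} for agent $i$ if equality holds. Every subset of $O_i$ is independent. We restrict $f_i$ to the set $V_i=\{v:f_i(v)=1\}$, which contains $O_i$.

\subsection{A surrogate for one agent}

Fix an agent $i$ and write $f=f_i$. For $T\subseteq V_i$ let $\cl_\theta(T)=\{v\in V_i:f(v\mid T)\le\theta\}$. Then
\begin{equation}
\label{eq:cl}
f(S)\le f(T)+\theta|S|\qquad\mbox{for all }S\subseteq\cl_\theta(T).
\end{equation}
In particular, an independent subset of $\cl_{1/2}(T)$ has at most $2f(T)$ elements.

The \emph{scales} are $s=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. For each scale we keep a list of disjoint \emph{clusters}, initially empty, whose union we denote by $Y_s$. The scale of a nonempty $T\subseteq V_i$ is the least scale $s\ge f(T)$, so that $s<2f(T)$. We call $T$ \emph{settled} if
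\[
|\cl_{1/\gamma}(T)\setminus Y_s|<\gamma^2s .
\]
The empty set also counts as settled. If $T$ is not settled, we may add $\cl_{1/\gamma}(T)\setminus Y_s$ as a cluster of scale $s$ with \emph{core} $T$. There are never more than $n/(\gamma^2s)\le\gamma^2/s$ clusters of scale $s$.

When a cluster of scale $s$ is created, we \emph{mark} it with probability $\min\{1,s/\gamma\}$, using a fresh coin. We use the following notation.
\begin{itemize}
\item $Z_s$ is the union of the cores of the marked clusters of scale $s$.
\item $n_s(S)$ is the number of clusters of scale $s$ that meet $S\setminus\cl_{1/2}(Z_s)$.
\item $V^s=Y_s\setminus\bigcup_{s'<s}Y_{s'}$, and $V^\infty$ is the set of elements of $V_i$ in no cluster.
\end{itemize}
The surrogate is the polymatroid function
\[
\phi_i(S)=f(S\cap V^\infty)+\sum_s\min\{f(S\cap V^s),\,2f(Z_s)\}+\sum_s2s\,n_s(S).
\]
It depends only on $S\cap V_i$.

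\begin{lemma}
\label{lem:indep}
If $S\subseteq V_i$ is independent, then $\phi_i(S)\ge|S|$.
\end{lemma}
\begin{proof}
The first term equals $|S\cap V^\infty|$. By (\ref{eq:cl}), the term for $s$ in the first sum is at least $|S\cap V^s\cap\cl_{1/2}(Z_s)|$. Also by (\ref{eq:cl}), a cluster of scale $s$ contains at most $2s$ elements of $S$. Hence $2s\,n_s(S)$ is at least the number of remaining elements of $S\cap V^s$.
\end{proof}

\begin{lemma}
\label{lem:surrogate}
Suppose that clusters are added adaptively. With probability at least $3/4$, at all times and for every agent $i$, each settled $T$ satisfies
\[
\phi_i(\cl_{1/\gamma}(T))\le O(\gamma\Lambda\log n)\,f_i(T).
\]
\end{lemma}
\begin{proof}
We first show that with probability at least $3/4$ the following hold for all agents, scales and times:
\begin{align}
f(Z_s)&=O(\gamma\Lambda s), \label{eq:E1}\\
s\,n_s(\cl_{1/8}(T'))&=O(\gamma\Lambda|T'|)\qquad\mbox{for all }T'\subseteq V_i\mbox{ with }1\le|T'|\le\gamma/32. \label{eq:E2}
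\end{align}
The number of marked clusters of scale $s$ is dominated by a binomial variable of mean at most $\gamma$, and each core has value at most $s$. So a Chernoff bound gives (\ref{eq:E1}) with failure probability at most $(nk)^{-8}$ for each agent and scale.

If $s>\gamma$, every cluster of scale $s$ is marked and $n_s$ vanishes. So for (\ref{eq:E2}) fix $s\le\gamma$ and $T'$. For the analysis we keep a set $B$, initially empty. When a cluster of scale $s$ is created, call it \emph{new} if it contains some $v\in\cl_{1/8}(T')$ with $f(v\mid B)>1/4$. If it is new and gets marked, add one such $v$ to $B$. By (\ref{eq:cl}),
\[
|B|/4\le f(B)\le|T'|+|B|/8,
\]
so $|B|\le8|T'|$ at all times.

Whether a cluster is new is decided before its coin is tossed. If there are ever $\lceil64\Lambda|T'|\gamma/s\rceil$ new clusters, then that many independent coins of bias $s/\gamma$ have produced at most $8|T'|$ marks. By a Chernoff bound this has probability at most $(nk)^{-8|T'|}$.

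Only new clusters count towards $n_s(\cl_{1/8}(T'))$. Indeed, each element of $B$ lies in a marked cluster, so $f(B\mid Z_s)\le|B|/\gamma\le1/4$. An element $v\in\cl_{1/8}(T')$ of a cluster that was not new therefore has
\[
f(v\mid Z_s)\le f(v\mid B)+f(B\mid Z_s)\le1/2 .
\]
A union bound over agents, scales and sets $T'$ now proves (\ref{eq:E1}) and (\ref{eq:E2}).

Let $T$ be settled and put $L=\cl_{1/\gamma}(T)$. If $T=\emptyset$ then $L=\emptyset$, so let $T$ be nonempty, of scale $s_0$. We show that each of the $O(\log n)$ terms of $\phi_i(L)$ is $O(\gamma\Lambda f(T))$.

The set $V^\infty$ and the sets $V^s$ with $s>s_0$ are disjoint from $Y_{s_0}$. Since $T$ is settled, (\ref{eq:cl}) bounds the terms involving them by $f(L\setminus Y_{s_0})\le f(T)+\gamma s_0$. The terms of the first sum with $s\le s_0$ are bounded by (\ref{eq:E1}).

For the second sum, build $T'\subseteq L$ by adding elements of marginal value above $1/8$ while possible. Then $T'\ne\emptyset$ and $L\subseteq\cl_{1/8}(T')$. By (\ref{eq:cl}) we have $|T'|/8\le f(T)+|T'|/16$, so $|T'|\le16f(T)$. If $|T'|\le\gamma/32$, use (\ref{eq:E2}). Otherwise, the bound on the number of clusters gives $2s\,n_s(L)\le2\gamma^2\le64\gamma|T'|$.
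\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Start with no clusters and repeat the following steps.

{\sc Step 1.} Run the SA algorithm on the polymatroid function $g=\overline{\sum_i\phi_i}$. Let $S\in\F$ be its answer.

{\sc Step 2.} Start with $T_1=\dots=T_k=\emptyset$. While there are an agent $i$ and an unassigned $v\in S\cap V_i$ with $f_i(v\mid T_i)>1/\gamma$, assign $v$ to $T_i$.

{\sc Step 3.} If some $T_i$ is not settled for agent $i$, add the corresponding cluster and go back to Step 1. Otherwise give $T_i$ to agent $i$, distribute the rest of $S$ arbitrarily, and stop.

Each round but the last creates a cluster, so there are $O(nk)$ rounds. Consider the last round for the correct $\lambda$. By Lemma \ref{lem:indep}, every $Y\subseteq O$ satisfies $\sum_i\phi_i(Y)\ge\sum_i|Y\cap O_i|=|Y|$. Hence $g(O)=|O|$. Since $O$ is contained in a feasible set, $g(S)\ge\alpha|O|$.

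Now let $Y$ be the part of $S$ left unassigned in Step 2. Then $|S\setminus Y|\le\gamma\sum_if_i(T_i)$, and $Y\cap V_i\subseteq\cl_{1/\gamma}(T_i)$ for each agent $i$. All the $T_i$ are settled, so with probability at least $3/4$ Lemma \ref{lem:surrogate} gives
\[
\alpha|O|\le g(S)\le|S\setminus Y|+\sum_i\phi_i(Y)\le O(\gamma\Lambda\log n)\sum_if_i(T_i).
\]
Under the original objectives the output has value at least $\lambda\sum_if_i(T_i)$. The theorem follows from (\ref{eq:bucket}).
\end{proof}

\section{Conclusion}

For monotone maximization the worst-case MA gap is exactly $k$ when $k$ is fixed. With polynomially many agents it lies between $n^{c}$ and $\tilde O(n^{1/4})$. We have not determined the exponent. Our constant $c$ comes from the compactness step in Proposition \ref{prop:base}, and we have no numerical value for it.

Two other questions seem natural. Our families were built for the separation, and it would be interesting to find a superconstant gap for a classical family. Also, the best SA factor in our examples is $1-1/e-\epsilon$. Can the gap be polynomial for a family whose SA problem has an approximation scheme?

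\begin{thebibliography}{99}

\bibitem{Ald} D. Aldous. Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} 11, 1981.

\bibitem{BDFKNR} A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. \emph{SODA}, 2012.

\bibitem{BH} M.-F. Balcan, N. Harvey. Submodular functions: learnability, structure, and optimization. \emph{SIAM J. Comput.} 47(3), 2018.

\bibitem{DFFP} S. Dobzinski, U. Feige, M. Feldman, R. Paes Leme. Are gross substitutes a substitute for submodular valuations? arXiv:2102.13343.

\bibitem{DV} S. Dobzinski, J. Vondr\'ak. From query complexity to computational complexity. \emph{STOC}, 2012.

\bibitem{GKTW} G. Goel, C. Karande, P. Tripathi, L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. \emph{FOCS}, 2009.

\bibitem{GHIM} M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. \emph{SODA}, 2009.

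\bibitem{GS} V. Guruswami, M. Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inform. Theory} 45(6), 1999.

\bibitem{ILL} R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.

\bibitem{KKT} D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM} 42(2), 1995.

\bibitem{LLN} B. Lehmann, D. Lehmann, N. Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games Econom. Behav.} 55(2), 2006.

\bibitem{MSV} V. Mirrokni, M. Schapira, J. Vondr\'ak. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. \emph{EC}, 2008.

\bibitem{Mur} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{SS} R. Santiago, F. B. Shepherd. Multi-agent submodular optimization. \emph{APPROX}, 2018. arXiv:1803.03767.

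\bibitem{Sch} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{STV} M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. \emph{J. Comput. System Sci.} 62(2), 2001.

\bibitem{Von} J. Vondr\'ak. Optimal approximation for the submodular welfare problem in the value oracle model. \emph{STOC}, 2008.

\bibitem{Wol} L. Wolsey. Maximising real-valued submodular functions: primal and dual heuristics for location problems. \emph{Math. Oper. Res.} 7(3), 1982.

\end{thebibliography}

\end{document}
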